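# Prompting with Correct Examples Generically Saturates an Attention Head

Claude

*Autonomous unpublished manuscript*

## Abstract

One attention head can approximate any continuous function on the sphere $S^m$, using a prefix that simply lists correct input–output examples. We ask how short this list can be when a teacher who knows the target chooses both the examples and the temperature. For an open dense set of smooth targets, we find the answer up to constant factors. Precision $\epsilon$ takes $\Theta(\epsilon^{-m/2}\log^{1/2}(1/\epsilon))$ examples for scalar outputs and $\Theta(\epsilon^{-m/2}\log^{m/2}(1/\epsilon))$ for vector outputs. A spherical design attains the second rate, so selecting examples gains at most a logarithmic factor. The obstacle is the correctness of the labels: allowing label errors of size $\epsilon^a$ lowers the exponent from $m/2$ to $am/2$. Smoothed classifiers are an exception, and $\epsilon^{-1/2-o(1)}$ well-chosen correct examples teach them in every dimension.

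## 1 Introduction

A frozen transformer can be adapted through its context in two ways. Few-shot prompting shows it examples of the task (Brown et al., 2020). Prefix-tuning supplies optimized vectors, which need not describe any example (Li & Liang, 2021).

Prefixes are known to be universal approximators (Wang et al., 2023). Petrov, Torr & Bibi (2024) proved this for a single head, with prefix length $O(\epsilon^{-10-14m-4m^2})$. They also noticed that each value in their prefix is the target evaluated at the corresponding key. Their tuned prefix is therefore a few-shot prompt. What does this property cost? Can a careful choice of correct examples replace the freedom to tune the values?

A head that reads examples computes a Nadaraya–Watson average. This connection gives rates for randomly drawn examples (Collins et al., 2024), even with random frozen weights (Hsu & Lai, 2026). Such rates do not bound what a teacher, in the sense of Goldman & Kearns (1995), can achieve. The bias of the average depends on the density of the examples (Fan, 1992), so a teacher can try to cancel it (Cohn, 1996). A teacher can also repeat examples or leave large regions empty.

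Our lower bounds cover all such strategies. Specifically:

1. We determine the minimum number of correct examples for generic smooth targets, including the logarithmic factors.
2. We show that when labels may be wrong, the permitted label error sets the prefix length.
3. We show that for smoothed classifiers, example selection removes the dimension from the exponent, and that the resulting exponent $1/2$ is optimal.

## 2 Background Material

### 2.1 The Attention Head

Fix $m\ge2$. Given keys $y_1,\dots,y_N\in S^m$, values $v_k\in\mathbb R^r$ and an inverse temperature $\lambda>0$, the *split attention head* of Petrov et al. is
$$h(x)=\frac1{Z(x)}\sum_{k=1}^N K(x,y_k)v_k,\qquad Z(x)=\sum_{k=1}^NK(x,y_k),$$
where
$$K(x,y)=e^{\lambda(\langle x,y\rangle-1)}=e^{-\lambda|x-y|^2/2}.$$
They realize it as an ordinary prefixed head with fixed matrices, in the limit where the input pays no attention to itself. Keys may repeat. We write $\mathbb E_x$ for the average over keys $y$ with the attention weights $K(x,y)/Z(x)$.

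Throughout, $f:S^m\to\mathbb R^r$ is $C^\infty$, $\epsilon$ is small, and
$$\ell=\log(1/\epsilon),\qquad \delta=\lambda^{-1/2}.$$
Constants may depend on $m$ and $f$, but not on $\epsilon$ or the prefix. Gradients and Hessians are taken on the sphere, whose measure is normalized.

### 2.2 Truthful Approximation

**Definition 1 (Truthful Prefixes).** A prefix is *truthful* if $v_k=f(y_k)$ for all $k$. Let $N_f(\epsilon)$ be the least length of a truthful prefix with $\sup|h-f|\le\epsilon$, over all keys and all $\lambda$. Define $N_f(\epsilon,\eta)$ likewise, requiring only $|v_k-f(y_k)|\le\eta$.

**Definition 2 (Generic Targets).** A scalar target is *generic* if all its critical points are nondegenerate. A target with $r\ge2$ is *generic* if $f_1$ has a nondegenerate local minimum $x_0$, with Hessian $H$, such that the vectors $H^j\nabla f_i(x_0)$, for $j\ge0$ and $1\le i\le r$, span the tangent space.

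Both conditions are open and dense in $C^\infty$. The first is the Morse condition. For the second, it suffices that $H$ has simple eigenvalues and $\nabla f_2(x_0)$ has a nonzero component along each eigenvector. The targets $f(x)=x_1$ and $f(x)=x$ are generic.

**Definition 3 (Smoothed Classifiers).** Let $\Phi$ equal $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, with $\Phi'(t)\propto e^{-1/(t(1-t))}$ in between. A *smoothed classifier* is a nonconstant function $f=\Phi\circ g$, where $g$ is smooth and has no critical point in $\{0\le g\le1\}$.

## 3 The Exact Length of a Truthful Prefix

**Theorem 1 (Saturation).** *If $f$ is generic, then*
$$N_f(\epsilon)\asymp\begin{cases}\epsilon^{-m/2}\,\ell^{1/2},& r=1,\\[2pt] \epsilon^{-m/2}\,\ell^{m/2},& r\ge2.\end{cases}$$
*The lower bound for $r=1$ needs only one nondegenerate local extremum. The upper bound $O((\ell/\epsilon)^{m/2})$ holds for every smooth target, with the keys forming a spherical design.*

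The lower bound starts from an identity. For a scalar target, put
$$B(x,y)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle .$$
The gradient of $\log Z$ is the tangential part of $\lambda\mathbb E_x(y-x)$. Hence every truthful prefix satisfies
$$\delta^2\langle\nabla f,\nabla\log Z\rangle(x)=h(x)-f(x)-\mathbb E_xB(x,y).\tag{1}$$
Accuracy therefore constrains how the softmax denominator changes along gradient lines. The proof has three steps.

First, a nondegenerate minimum forces $\delta\lesssim\sqrt\epsilon$. The numerator of the head is log-convex near the minimum, and so cannot follow a parabola down to zero.

Second, the keys must fill a positive volume at resolution $\sqrt\epsilon$. Inside a large hole, $-\delta^2\log Z$ is about half the squared distance to the keys. By (1), it falls at rate $\mathbb E_xB(x,y)$ along the descent flow, and the keys must lie along flow lines. But half the squared distance between two flowing points falls at rate $B(x,y)+B(y,x)$. Where $f$ is strictly convex these rates disagree, which rules out large holes.

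Third, (1) makes $Z$ almost constant over short distances along the gradient. A sum of Gaussians can be that flat only if each one overlaps about $\sqrt\ell$ others. With two outputs, commutators of the two gradient flows spread this requirement to all $m$ directions.

Appendix B proves the lower bounds and Appendix C gives the matching constructions. Together they also determine what incorrect labels can buy.

**Corollary 1 (Label Tolerance).** *Let $f$ be generic with $r\ge2$, and fix $0<a\le1$. Then*
$$N_f(\epsilon,\epsilon^a)\asymp\epsilon^{-am/2}\ell^{m/2}.$$
*For generic scalar targets, the same holds up to a power of $\ell$.*

*Proof.* Correcting the labels moves $h$ by at most $\eta$, so
$$N_f(\epsilon+\eta)\le N_f(\epsilon,\eta).\tag{2}$$
Theorem 1 now gives the lower bound, and Lemma C.1 gives the upper bound. ∎

## 4 Truthful Approximation of Classifiers

The first step above uses the curvature of $f$ at an extremum. A smoothed classifier is flat there, which leaves the teacher free to use a wide kernel.

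**Theorem 2 (A Dimension-Free Exponent).**

1. *For every smoothed classifier $f$ and every $a>0$, we have $N_f(\epsilon)=O(\epsilon^{-1/2-a})$.*
2. *If a smooth scalar $f$ has a definite Hessian at some point, then $N_f(\epsilon)\ge c(\epsilon\ell)^{-1/2}$.*

The hypothesis of part 2 holds for a smoothed classifier whenever one of its two classes lies in an open hemisphere. Say this class is $\{g\le0\}$, and shrink the hemisphere to a cap that touches it. At the contact point, $\nabla^2g$ is positive definite on $(\nabla g)^\perp$. Since $\Phi''/\Phi'\to\infty$ at $0^+$, the form
$$\nabla^2f=\Phi'\,\nabla^2g+\Phi''\,\nabla g\otimes\nabla g$$
is positive definite at nearby points with $g>0$. For these targets, $N_f(\epsilon)=\epsilon^{-1/2+o(1)}$ in every dimension $m\ge2$.

Examples with density $p$ have leading bias $\operatorname{div}(p^2\nabla f)/(2\lambda p^2)$. We cancel it with $p\asymp(|\nabla f|+\epsilon)^{-1/2}$, and then correct $p$ to cancel any fixed number of further terms. This permits $\lambda=\epsilon^{-a}$ for arbitrarily small $a$. The remaining cost is the ratio $\epsilon^{-1/2}$ between the largest and smallest density. The proofs are in Appendices B and D.

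## 5 Discussion and Conclusions

**Comparison with prior work.** For generic smooth targets, Theorem 1 gives the exact order of the scheme in Theorem 2 of Petrov et al. (2024). Hsu & Lai (2026) prove upper bounds for the same average with random, noisy examples and Hölder exponent at most one. Zheng & Phillips (2017) compress such an average at a fixed bandwidth. Neither bounds an optimal teacher from below.

Saturation of positive linear operators is classical (DeVore, 1972), but there the operator does not depend on the target. The closest nonlinear result we know is due to Davydov (2012). He shows that piecewise constants on convex partitions, which include hard attention, saturate at order $N^{-2/(m+1)}$. Fast rates with free coefficients are known (Mhaskar et al., 1999), and Lemma C.1 is a standard bias correction. The new parts are the lower bounds, the matching scalar construction and Theorem 2.

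**Example selection can be useless or decisive.** For generic vector targets, no selection beats evenly spread examples by more than a constant factor. For classifiers, the exponent drops from $m/2$ to $1/2$. The density achieving this is highest where the label is certain and lowest in the transition region.

**Limitations.** We study one head with keys of equal norm, and our constants depend on the dimension and the target. Deeper models can extract higher-order information from correct examples (Ching et al., 2026). The bounds in Theorem 2 match only in the exponent, and we do not classify all nongeneric targets.

## Impact Statement

This work is theoretical. It shows that an efficient prefix may have to contain incorrect labels, so the values in a tuned prefix need not be samples of the behavior it produces.

## References

- Bondarenko, Radchenko & Viazovska (2013). Optimal asymptotic bounds for spherical designs. *Ann. of Math.* 178.
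- Brown et al. (2020). Language models are few-shot learners. *NeurIPS*.
- Ching, Popescu, Smith, Ma, Underwood & Samworth (2026). Efficient and minimax optimal in-context nonparametric regression with transformers. arXiv:2601.15014.
- Cohn (1996). Minimizing statistical bias with queries. *NeurIPS*.
- Collins, Parulekar, Mokhtari, Sanghavi & Shakkottai (2024). In-context learning with transformers: softmax attention adapts to function Lipschitzness. *NeurIPS*.
- Davydov (2012). Approximation by piecewise constants on convex partitions. *J. Approx. Theory* 164.
- DeVore (1972). *The Approximation of Continuous Functions by Positive Linear Operators*. Springer.
- Esseen (1966). On the Kolmogorov–Rogozin inequality for the concentration function. *Z. Wahrsch. Verw. Gebiete* 5.
- Fan (1992). Design-adaptive nonparametric regression. *JASA* 87.
- Goldman & Kearns (1995). On the complexity of teaching. *JCSS* 50.
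- Hsu & Lai (2026). Training-free universal approximation by prompting random transformers. arXiv:2608.09558.
- Kane (2015). Small designs for path-connected spaces and path-connected homogeneous spaces. *Trans. AMS* 367. arXiv:1112.4900.
- Li & Liang (2021). Prefix-tuning: optimizing continuous prompts for generation. *ACL*.
- Mhaskar, Narcowich & Ward (1999). Approximation properties of zonal function networks using scattered data on the sphere. *Adv. Comput. Math.* 11.
- Nagel, Stein & Wainger (1985). Balls and metrics defined by vector fields I. *Acta Math.* 155.
- Petrov, Torr & Bibi (2024). Prompting a pretrained transformer can be a universal approximator. arXiv:2402.14753.
- Ragozin (1971). Constructive polynomial approximation on spheres and projective spaces. *Trans. AMS* 162.
- Sachdeva & Vishnoi (2014). Faster algorithms via approximation theory. *Found. Trends Theor. Comput. Sci.* 9.
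- Wang, Chauhan, Wang & Hsieh (2023). Universality and limitations of prompt tuning. *NeurIPS*.
- Zheng & Phillips (2017). Coresets for kernel regression. *KDD*.

## A Tools from Analysis on the Sphere

We use four published results.

- **Jackson's theorem** (Ragozin, 1971). A function $\varphi\in C^k(S^m)$ is uniformly within $C_kn^{-k}\|\varphi\|_{C^k}$ of a polynomial of degree $n$.
- **Spherical designs** (Bondarenko et al., 2013). There are $O(n^m)$ points on $S^m$ whose average integrates all polynomials of degree at most $n$ exactly.
- **Designs for other measures** (Kane, 2015, Theorem 4). Let $\mu$ be a probability measure on $S^m$. Let $\mathcal V$ be a space of continuous functions of $\mu$-mean zero, of dimension $0<M<\infty$, and let $\Gamma=\sup_{v\in\mathcal V\setminus0}(\sup v)/|\inf v|$. For every $N>(M-1)(\Gamma+1)$, there are $N$ points, possibly repeated, over which every $v\in\mathcal V$ sums to zero.
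- **Quantitative Chow theorem** (Nagel et al., 1985). Suppose smooth vector fields $X_i$ and their brackets of length at most $k$ span the tangent space near a compact set. From any point of that set, every point at small distance $\rho$ can be reached in time $O(\rho^{1/k})$ with velocity $\sum a_i(t)X_i$, where $|a_i|\le1$.

For $\lambda\ge1$ we have $\int K(x,y)\,dy\asymp\delta^m$. Define
$$\mathcal M\varphi(x)=\frac{\int K(x,y)\varphi(y)\,dy}{\int K(x,y)\,dy}.$$

**Lemma A.1.** *There are differential operators $P_0=I$, $P_1=\Delta/2$, $P_2,\dots$ such that, for each $J$,*
$$\mathcal M\varphi=\sum_{j=0}^J\lambda^{-j}P_j\varphi+O(\lambda^{-J-1}\|\varphi\|_{C^{2J+2}}).$$

*Proof.* Substitute $y=(1-|w|^2/2)x+\sqrt{1-|w|^2/4}\,w$, with $w$ tangent at $x$. The kernel becomes $e^{-\lambda|w|^2/2}$, and the Jacobian is smooth and radial for $|w|\le1$. The region $|w|>1$ is exponentially negligible. Expand $\varphi$ times the Jacobian to order $2J+1$, integrate, and divide by the expansion for $\varphi=1$. Since $y=\exp_x(w+O(|w|^3))$, the first correction is $\Delta/2$. ∎

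**Lemma A.2.** *Fix $a,A>0$. Let $\lambda\asymp\epsilon^{-a}$, and let $\varphi$ be bounded in each $C^k$ independently of $\epsilon$. Then $K(x,\cdot)\varphi$ is uniformly within $O(\epsilon^A)$ of a polynomial of degree $O(\sqrt{\lambda\ell})$.*

*Proof.* Jackson's theorem handles $\varphi$. For the kernel we use the Chebyshev argument of Sachdeva & Vishnoi (2014). Let $X$ be the difference of two independent Poisson variables of mean $\lambda/2$. Its characteristic function gives $e^{\lambda(u-1)}=\mathbb E\,T_{|X|}(u)$ on $[-1,1]$, where $T_j$ are the Chebyshev polynomials. Truncating at degree $n\le\lambda$ costs at most $\Pr(|X|>n)\le2e^{-n^2/(4\lambda)}$. Multiply the two approximations. ∎

## B Lower Bounds for Truthful Prefixes

Consider a truthful prefix with error at most $\epsilon$. We may assume $N\le\epsilon^{-m}$, since longer prefixes satisfy all the claimed bounds. We write $f$ for $f_1$ unless other components are named. After a change of sign, its Hessian is positive definite somewhere.

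We always have $|B(x,y)|\le C|x-y|^2$. Call a fixed open ball $U$ *convex* if $\nabla^2f\ge c$ on $U$ and $B(x,y)\ge c|x-y|^2$ for $x,y\in U$. By Taylor's theorem, every small ball about a point with positive definite Hessian is convex.

**Lemma B.1 (Locality).** *The following hold uniformly over these prefixes as $\epsilon\to0$.*

1. *$\lambda/\ell\to\infty$.*
2. *Let $y$ be a key nearest to $x$. Let $z$ lie on the shortest arc from $y$ to $x$, at most a fraction $1-\eta$ of the way. Then $|f(z)-f(y)|\le C_\eta(\epsilon+\delta\sqrt\ell)$.*
3. *Fix $\rho>0$ and a compact subset of a convex ball. At each of its points, the keys farther away than $\rho$ receive total attention at most $\epsilon$.*

*Proof.* (1) Let $x_*$ be a boundary point of $\{f=\max f\}$. Moving from $x_*$ to $x$ multiplies each attention weight by at most $e^{2\lambda|x-x_*|}$. Therefore
$$\max f-f(x)-\epsilon\le \mathbb E_x(\max f-f(y))\le e^{2\lambda|x-x_*|}\epsilon.$$
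For fixed $x$ with $f(x)<\max f$, this gives $\liminf\lambda/\ell\ge1/(2|x-x_*|)$. Such points exist arbitrarily near $x_*$.

(2) We have $y\ne-x$, since otherwise all keys coincide and $h$ is constant. By concavity of the sine, $z=ay+bx$ with $a\ge\eta$ and $b\ge0$. For every key $y'$,
$$\langle z,y-y'\rangle\ge\eta\langle y,y-y'\rangle=\tfrac\eta2|y-y'|^2.$$
So the keys beyond distance $C_\eta\delta\sqrt\ell$ from $y$ receive attention at most $\epsilon$ at $z$. The claim follows because $f$ is Lipschitz and $|h(z)-f(z)|\le\epsilon$.

(3) Fix a small $\rho_0$, and suppose the nearest key to $x$ has geodesic distance at least $3\rho_0$. Take the points on the arc at distances $\rho_0$, $2\rho_0$ and $3\rho_0$ from $x$. By (1) and (2), their $f$-values differ by $o(1)$. But their second difference is at least $c\rho_0^2$, a contradiction. Hence the nearest key is eventually within $\rho/2$, and the far keys receive attention at most $Ne^{-3\lambda\rho^2/8}\le\epsilon$. ∎

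**Lemma B.2 (Temperature).** *If $f$ has a nondegenerate local minimum $x_0$, then $\lambda\epsilon\ge c$.*

*Proof.* We may assume $\epsilon\le\delta^2$ and $f(x_0)=0$. Delete all keys outside a convex ball about $x_0$. By Lemma B.1, the error near $x_0$ remains $O(\epsilon)$. On the ball, $f(y)\asymp|y-x_0|^2$.

Let $x_t$ be a unit-speed geodesic from $x_0$. For $0\le t\le2\delta$,
$$\mathbb E_{x_t}|y-x_0|^2\le Ch(x_t)\le C\delta^2.$$
Thus $|\nabla\log Z(x_t)|\le C/\delta$, and $Z$ changes by a bounded factor on this arc.

Since $x_0+x_{2\delta}=2\cos\delta\;x_\delta$, we have $K(x_\delta,y)^2\le e\,K(x_0,y)K(x_{2\delta},y)$. All remaining labels are nonnegative, so Cauchy–Schwarz gives
$$h(x_\delta)^2\le Ch(x_0)h(x_{2\delta})\le C\epsilon\delta^2.$$
Hence $c\delta^2\le f(x_\delta)\le C\sqrt\epsilon\,\delta$. ∎

**Lemma B.3 (No Large Holes).** *Let a convex ball $U$ contain $N_U$ keys, each satisfying $Z(y)\ge W\ge1$. Put $\sigma^2=\epsilon+\delta^2$. Then*
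$$N_U\ge cW\sigma^{-m}.$$
*If $N_U\le W\delta^{-m}$, then a set of measure at least $c$, inside a fixed compact subset of $U$, lies within $C\sigma$ of the keys.*

The choice $W=1$ is always allowed.

*Proof.* We may assume $N_U\le W\delta^{-m}$. Write $x_s$ for the image of $x$ under the flow of $-\nabla f$. Fix balls $U''\Subset U'\Subset U$ and constants $T,\rho>0$ with two properties:

- points of $U''$ stay in $U'$ for time $2T$;
- points within $\rho$ of $U'$ stay in a compact subset of $U$ for time $T$.

Let $t<\min(T,1/2)$ be a small constant, chosen below, and set $\alpha=t^2$ and $\theta=\alpha^2$. Until $t$ is chosen, only constants written $C_t$ depend on it. Define
$$Z_a(x)=\sum_kK(x,y_k)^a,\quad D=-\delta^2\log\frac ZW,\quad Q(x)=\tfrac12\mathbb E_x|x-y|^2,\quad b=\sigma^2+\delta^2\frac{Z_\theta}W.$$
Since $W\le N$ and $Z\ge e^{-2\lambda}$, Lemma B.1 gives $D\le3$.

*Step 1: comparing $D$ with distances.* Jensen's inequality gives $Z_\theta/Z\ge e^{(1-\theta)\lambda Q}$, so
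$$(1-\theta)Q\le D+b.\tag{3}$$
The inequality $\alpha|x-y|^2\le|z-y|^2+\frac\alpha{1-\alpha}|x-z|^2$, followed by Hölder's inequality, gives
$$e^{-\frac{\alpha}{1-\alpha}\frac{\lambda|x-z|^2}2}Z(z)\le Z_\alpha(x)\le Z(x)^{\frac\alpha{1+\alpha}}Z_\theta(x)^{\frac1{1+\alpha}}.$$
Taking logarithms,
$$D(x)\le\frac{1+\alpha}{1-\alpha}\,\frac{|x-z|^2}2+\frac{1+\alpha}\alpha D(z)+\frac{b(x)}\alpha.\tag{4}$$
For $x\in U'$, let $z$ be a nearest key. It lies in $U$, so $D(z)\le0$, and
$$D\le3Q+C_tb\quad\text{on }U'.\tag{5}$$

*Step 2: two rates of descent.* By (1),
$$\Big|\frac d{ds}D(x_s)+\mathbb E_{x_s}B(x_s,y)\Big|\le\epsilon.\tag{6}$$
On compact subsets of $U$, locality gives $\mathbb E_xB\ge-C\epsilon$. Hence every key $y$ within $\rho$ of a point $x\in U'$ satisfies $D(y_t)\le C\epsilon$. For such a pair we also have
$$\tfrac12|x_t-y_t|^2\le\tfrac12|x-y|^2-tB(x,y)-tB(y,x)+Ct^2|x-y|^2,$$
because $B(x,y)+B(y,x)=\langle\nabla f(x)-\nabla f(y),x-y\rangle$.

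Apply (4) to $(x_t,y_t)$, use $B(y,x)\ge c|x-y|^2$, and average with $\mathbb E_x$. The keys beyond distance $\rho$ add only $O(\epsilon)$, since $D\le3$. The result is
$$D(x_t)\le Q(x)-t\,\mathbb E_xB(x,y)-(ct-Ct^2)Q(x)+C_tb(x_t).$$
Now fix $x\in U''$, and put $G(s)=D(x_s)$ and $q(s)=Q(x_s)$. By (3) and (6), for $0\le s\le T$,
$$(ct-Ct^2)q(s)\le G(s)+tG'(s)-G(s+t)+C_t\big(b(x_s)+b(x_{s+t})\big).\tag{7}$$

*Step 3: integrating.* Let $\bar b=\int_0^{2T}b(x_s)\,ds$ and $G_+=\max(G,0)$. By (3) and (6), $|G'|\le C(G_++b(x_s))$. Gronwall's inequality in both time directions, followed by (5), gives
$$\sup_{[0,2T]}G_+\le C\int_0^TG_++C\bar b\le C\int_0^Tq+C_t\bar b.$$
The terms of (7) involving $G$ integrate over $[0,T]$ to
$$\int_0^t[G(s)-G(0)]\,ds-\int_0^t[G(T+s)-G(T)]\,ds\le Ct^2\sup G_++C\bar b.$$
Therefore $(ct-Ct^2)\int_0^Tq\le C_t\bar b$. Fix $t$ small enough that the coefficient is positive. Then
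$$\int_0^TQ(x_s)\,ds\le C\int_0^{2T}b(x_s)\,ds\qquad(x\in U'').\tag{8}$$

*Step 4: counting.* We have $\int_{U'}Z_\theta\le C\delta^mN_U+Ne^{-c\lambda}\le CW$, so $\int_{U'}b\le C\sigma^2$. Integrate (8) over $U''$. The flow distorts measure by a bounded factor, so Markov's inequality gives a subset of $U'$ of measure at least $c$ on which $Q\le C\sigma^2$. This subset lies within $C\sigma$ of the keys.

It follows that there is a $\sigma$-separated set $Y'$ of at least $c\sigma^{-m}$ keys, all within $C\sigma$ of $U'$. At each of them, the keys in $U$ contribute at least $W/2$ to $Z$. Since $\sigma\ge\delta$, any single key contributes $O(1)$ to $\sum_{y\in Y'}Z(y)$. Hence $W|Y'|\le CN_U$. ∎

**Lemma B.4 (Overlap).** *Suppose $c\le\lambda\epsilon\le\ell^{m+1}$, and one of the following holds on the closure of a fixed ball $U$:*

- *$\nabla f\neq0$, in which case put $\kappa=1$;*
- *the fields $\nabla f_i$ and their brackets span the tangent space, in which case put $\kappa=m$.*

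*Then $Z(y)\ge c\,\ell^{\kappa/2}$ at every key $y\in U$.*

*Proof.* Let $u=\log(N/Z)\ge0$. Jensen's inequality gives $\lambda Q\le u$. Applying (1) to each component, we get
$$|\langle\nabla f_i,\nabla u\rangle|\le\ell^{m+1}+Cu,\qquad\text{and also}\qquad|\nabla u|\le\sqrt{2\lambda u}.$$
At the key, $u(y)\le m\ell$. Consider a path from $y$ of duration $T\le1$ and velocity $\sum a_i\nabla f_i$, with $|a_i|\le1$. By Gronwall's inequality, $u$ changes along it by $O(T\ell^{m+1})$.

Let $\Pi$ be the span of $\nabla f(y)$ in the first case and the tangent space at $y$ in the second. For $\xi\in\Pi$ with $|\xi|\le\sqrt\ell$, put $x_\xi=\sqrt{1-\delta^2|\xi|^2}\,y+\delta\xi$. We claim that, for some $c_1>0$,
$$Z(x_\xi)/Z(y)=1+O(\epsilon^{c_1}).\tag{9}$$
In the second case, this follows from the Chow theorem and $\delta=O(\sqrt\epsilon)$. In the first, flowing for time $O(\delta\sqrt\ell)$ reaches a point within $O(\delta^2\ell)$ of $x_\xi$. Between these two points $u=O(\ell)$, so the last step changes $u$ by $O(\delta\ell^{3/2})$.

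Keys farther than $C\delta\sqrt\ell$ from $y$ contribute at most $\epsilon$ to $Z(x_\xi)$. For each remaining key, let $w_k=K(y,y_k)/Z(y)$, and let $X_k$ be the projection of $y_k/\delta$ onto $\Pi$. Then
$$\lambda\langle x_\xi-y,y_k\rangle=\langle\xi,X_k\rangle-|\xi|^2/2+O(\delta^2\ell^2).$$
Set $F(\xi)=\sum w_ke^{\langle\xi,X_k\rangle}$. Taking $c_1<1$, equation (9) becomes $F(\xi)e^{-|\xi|^2/2}=1+O(\epsilon^{c_1})$.

For a unit vector $e\in\Pi$, consider the entire function $\zeta\mapsto F(\zeta e)\exp(-\zeta^2/2)-1$. Let $R=c_2\sqrt\ell$ with $c_2\le1/2$. This function is $O(\epsilon^{c_1})$ on $[-2R,2R]$. Its modulus is at most $3\exp(2R^2)$ on $|\zeta|\le2R$, because $|F(\zeta e)|\le F(e\operatorname{Re}\zeta)$.

The two-constants theorem on each half-disc bounds it on $|\zeta|\le R$ by $C\epsilon^{c_1\omega}\exp(2R^2)$, where $\omega>0$ is absolute. For small $c_2$ this is at most $1$. Hence
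$$|F(i\xi)|\le2\exp(-|\xi|^2/2)\qquad(|\xi|\le R).$$

We finish with the argument of Esseen (1966). Take a nonzero bump $\psi\ge0$ supported in the unit ball of $\Pi$, with $\hat\psi\ge0$. The key $y$ itself has $X_k=0$ and $w_k=1/Z(y)$. Therefore
$$\frac{R^\kappa\hat\psi(0)}{Z(y)}\le R^\kappa\sum_kw_k\hat\psi(RX_k)=\int F(i\xi)\psi(\xi/R)\,d\xi\le C.\qquad∎$$

**Proof of the lower bounds in Theorem 1.** Let $x_0$ be the nondegenerate minimum. By Lemma B.2, $\sigma^2\asymp\epsilon$. Choose a convex ball $U$ near $x_0$ on whose closure $\nabla f\ne0$.

Every vector field $X$ satisfies $[\nabla f_1,X](x_0)=-HX(x_0)$. So if $r\ge2$, Definition 2 implies that the brackets span at $x_0$. We may then choose $U$ so that they span on its closure.

If $\lambda\epsilon\le\ell^{m+1}$, Lemmas B.4 and B.3 give $N\ge c\,\ell^{\kappa/2}\epsilon^{-m/2}$, as required.

Otherwise we show that $N\ge c(\ell/\epsilon)^{m/2}$. This is immediate if $N\ge\delta^{-m}$. If not, Lemma B.3 with $W=1$ gives a set of measure at least $c$ within $C\sqrt\epsilon$ of the keys. Partition this set by nearest key. Every point $\exp_yw$ in the part of $y$ satisfies
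$$|w|\le C\sqrt\epsilon,\qquad|\langle\nabla f(y),w\rangle|\le C(\epsilon+\delta\sqrt\ell).$$
The second bound is Lemma B.1(2) at the midpoint of the arc. So each part has measure at most
$$C\epsilon^{(m-1)/2}(\epsilon+\delta\sqrt\ell)\le C(\epsilon/\ell)^{m/2},$$
and the bound on $N$ follows. ∎

**Proof of Theorem 2(2).** Choose a convex ball $U$ on whose closure $\nabla f\ne0$. If $\delta^2\le\epsilon$, Lemma B.3 gives $N\ge c\epsilon^{-m/2}$. Assume therefore that $\delta^2>\epsilon$. The same lemma gives $N_U\ge c\delta^{-m}\ge c\delta^{-2}$.

For a key $y\in U$, let $x$ be the point at distance $\delta/\sqrt\ell$ from $y$ in the direction $\nabla f(y)$. Lemma B.1 gives $\epsilon=o(\delta/\sqrt\ell)$, so $h(x)-f(y)\ge c\delta/\sqrt\ell$. Also $Z(x)\ge1/2$. Keys within $C\delta\sqrt\ell$ of $y$ satisfy $K(x,y_k)\le CK(y,y_k)$, and the others contribute at most $\epsilon^2$ to $Z(x)$. By Jensen's inequality,
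$$\sum_kK(y,y_k)\big(f(y_k)-f(y)\big)^2\ge c\,\delta^2/\ell.$$
Sum over the keys in $U$ and use the symmetry of $K$:
$$\frac c\ell\le\sum_{j,k}K(y_j,y_k)\big(f(y_j)-f(y_k)\big)^2=2\sum_jZ(y_j)f(y_j)\big(f(y_j)-h(y_j)\big)\le C\epsilon N^2.\qquad∎$$

## C Upper Bounds for Generic Targets

**Lemma C.1 (Spherical Designs).** *For every smooth $f$ and fixed $0<a\le1$, we have $N_f(\epsilon,\epsilon^a)=O(\epsilon^{-am/2}\ell^{m/2})$.*

*Proof.* Take $\lambda=C_0\epsilon^{-a}$ and $J\ge2/a$. Define
$$\varphi_0=f,\qquad\varphi_n=-\sum_{j=1}^nP_j\varphi_{n-j},\qquad\varphi=\sum_{n=0}^J\lambda^{-n}\varphi_n.$$
Lemma A.1 gives $\mathcal M\varphi=f+O(\epsilon^2)$, and $|\varphi-f|\le\epsilon^a$ if $C_0$ is large. Let the keys be a spherical design of degree $C\sqrt{\lambda\ell}$, with values $\varphi(y_k)$. Lemma A.2, applied to $\varphi$ and to $1$, gives $h=\mathcal M\varphi+O(\epsilon^2)$. ∎

Taking $a=1$ and using (2) proves the general upper bound in Theorem 1. The next lemma proves the scalar one, since $|\nabla f|^{-1}$ is integrable for a Morse function when $m\ge2$.

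**Lemma C.2 (Examples along Gradient Lines).** *If $f$ is scalar and $\int|\nabla f|^{-1}<\infty$, then $N_f(\epsilon)=O(\epsilon^{-m/2}\sqrt\ell)$.*

*Proof.* It suffices to reach error $O(\epsilon)$. Take $\delta=\sqrt\epsilon$, and let $\phi_t$ be the flow of $-\nabla f$. Put $V=|\nabla f|+\delta$. In bounded time, the flow changes distances and $V$ by bounded factors. Choose a time step $\tau\asymp\delta/(M\sqrt\ell)$ with $1/\tau\in\mathbb N$, where $M$ is a large constant.

*Step 1: a net of orbit segments.* Choose a maximal set $\{z_i\}$ such that $|\phi_tz_i-z_j|\ge\delta$ whenever $i\ne j$ and $|t|\le1$. By maximality, every point is within $C\delta$ of some segment $\phi_{[-1,1]}z_i$.

Only $O(1)$ of the longer segments $\phi_{[-10,10]}z_i$ meet any ball of radius $O(\delta)$. Otherwise, two of them would visit points within $c\delta$ of each other at times differing by at most $1$, which contradicts the separation.

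*Step 2: merging the ends.* A segment that stopped abruptly would bias the average, so we merge each end into another segment. Each point $\phi_{\pm5}z_i$ lies within $C\delta$ of some $\phi_{t_0}z_j$, with $t_0\in\tau\mathbb Z\cap[-1,1]$. Call this end a *guest* of the *host* $j$. By Step 1, each host has $O(1)$ guests.

Define the *track* $\gamma_i(t)=\phi_t(c_i(t))$. Here $c_i=z_i$ on $[-4,4]$, $c_i=\phi_{t_0\mp5}z_j$ for $\pm t\ge5$, and $c_i',c_i''=O(\delta)$. Sample each track at the times $\tau\mathbb Z$. After time $5$, a forward guest duplicates the samples on its host's orbit.

Give the forward guests of each host disjoint intervals $[t_1-\beta,t_1+3\beta]\subset[2,3]$ of host time, where $t_1\in\tau\mathbb Z$ and $\beta>0$ is fixed. Let $\chi$ be a smooth nondecreasing function, equal to $0$ on $(-\infty,0]$ and $1$ on $[\beta,\infty)$. Consider the two sequences of times
$$t_1+k\tau+k\tau\chi(k\tau),\qquad t_1+k\tau+(k+1)\tau\chi(k\tau)\qquad(k\in\mathbb Z).$$
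Together they list each point of $\tau\mathbb Z$ twice near the left end of the interval, and once near the right end. On the interval, replace the samples of the host and this guest by the host's points at these times. Discard the guest's later samples. Treat backward guests symmetrically in $[-3,-2]$. The remaining samples are the keys.

A partition of unity in time now writes the counting measure of the keys as a sum of *strands*, $O(1)$ per track. A strand puts mass $w(k\tau)$ at $\gamma(k\tau)$. Its weight $0\le w\le1$ has Lipschitz constant $O(1)$ and vanishes outside the interior of a compact interval $I$. On $I$, its curve satisfies
$$\gamma'=-\nu\nabla f(\gamma)+O(\delta),\qquad\nu\asymp1,\qquad|\gamma''|\le CV_\gamma,$$
where $\nu$ is a scalar function and $V\asymp V_\gamma$ along the strand. We may take $|I|$ smaller than any fixed constant.

*Step 3: one strand.* Fix $x$, and let $d=|x-\gamma(u_0)|$ be its distance from $\gamma(I)$. Writing sums over the samples of the strand, we claim
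$$\Big|\sum wK(x,\gamma)\langle\nabla f(x),\gamma-x\rangle\Big|+\sum wK(x,\gamma)\big(|\gamma-x|^2+\delta^2\big)\le\frac{C\delta^3}{\tau V_\gamma}e^{-c\lambda d^2}.\tag{10}$$
If $V_\gamma\le C_0\delta$, the strand has diameter $O(\delta)$ and $O(1/\tau)$ samples, and $|\nabla f(x)|=O(d+\delta)$. Then (10) is immediate.

Otherwise, for large $C_0$, we have $|\gamma'|\asymp V_\gamma$. Let $\bar\gamma$ be the linearization of $\gamma$ at $u_0$, and put $s=|\gamma'(u_0)|(u-u_0)$. If $I$ is short, then $|\gamma-\bar\gamma|\le|s|/10$. So every point between $\gamma(u)$ and $\bar\gamma(u)$ has distance $\asymp d+|s|$ from $x$. The sampled values of $s$ have spacing $s_0\asymp\tau V_\gamma\le\delta$. This bounds the second sum in (10).

In the first sum, extend $K$ off the sphere as a Gaussian and make three replacements:

- replace $\nabla f(x)$ by $-\gamma'(u_0)/\nu(u_0)$, a change of $O(d+\delta)$;
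- replace $w(u)$ by $w(u_0)$, a change of $O(|s|/V_\gamma)$;
- replace $\gamma$ by $\bar\gamma$, a change of $O(s^2/V_\gamma)$.

Each alters the summand by at most $C\delta^2e^{-c\lambda(d^2+s^2)}$, and these errors sum to the bound in (10).

If $w(u_0)=0$, nothing remains. Otherwise $u_0$ is interior to $I$, so $\gamma(u_0)-x\perp\gamma'(u_0)$. Extending the sum to all $k\in\mathbb Z$ adds an error of the same size, because $w(u_0)=O(|s|/V_\gamma)$ for $u\notin I$. What remains is at most
$$Ce^{-\lambda d^2/2}\Big|\sum_ks_ke^{-\lambda s_k^2/2}\Big|\le Ce^{-\lambda d^2/2}\,\frac{\delta^2}{s_0}\,e^{-\delta^2/s_0^2},$$
by Poisson summation, where $s_k$ runs over the progression of sampled values. For large $M$, the last exponential is at most $\delta$. This proves (10).

*Step 4: all strands.* There are $O(k^m)$ strands within $k\delta$ of $x$, and $V(x)\le CV_\gamma(1+d/\delta)$. Summing (10) and using $|B(x,y)|\le C|x-y|^2$ gives
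$$Z(x)\big(|h(x)-f(x)|+\delta^2\big)\le\frac{C\delta^3}{\tau V(x)}.$$
Some track passes within $C\delta$ of $x$ at a time in $[-1,1]$. It stays within $C\delta$ for time $\delta/V(x)\le1$, and these samples were not modified. Hence $Z(x)\ge c\delta/(\tau V(x))$, which gives $|h-f|\le C\epsilon$. Finally,
$$N\asymp\delta^{-m}\int Z\le C\delta^{-m}\sqrt\ell\int|\nabla f|^{-1}.\qquad∎$$

## D An Upper Bound for Smoothed Classifiers

**Proof of Theorem 2(1).** Fix $a>0$, and take $\lambda=\epsilon^{-a}$ and $J\ge2/a$. Choose $\omega>0$ such that $\nabla g\ne0$ on the band $\Omega=\{-2\omega\le g\le1+2\omega\}$. Put
$$\tilde f=f+\epsilon g,\qquad q=\Phi'(g)+\epsilon,\qquad\text{so that}\quad\nabla\tilde f=q\nabla g.$$
Call an $\epsilon$-dependent function *tame* if each of its $C^k$ norms is bounded by a power of $\ell$.

On $(0,1)$ we have $|\Phi^{(k+1)}(t)|\le C_k(t(1-t))^{-2k}\Phi'(t)$. Treating the cases $t(1-t)\ge1/(2\ell)$ and $t(1-t)<1/(2\ell)$ separately gives
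$$|\Phi^{(k+1)}|\le C_k\ell^{2k}(\Phi'+\epsilon).$$
Hence $\nabla\log q$ is tame.

*Step 1: cancelling the bias.* On $\Omega$, define
$$L_ju=q^{-1/2}\big[P_j(\tilde fq^{-1/2}u)-\tilde fP_j(q^{-1/2}u)\big].$$
Every term in the bracket contains a derivative of $\tilde f$, which is $q$ times a tame function. So $L_j$ preserves tameness. A direct computation gives
$$L_1u=\langle\nabla g,\nabla u\rangle+\tfrac12u\,\Delta g,$$
which does not depend on $\epsilon$. Solve successively
$$L_1u_0=0,\qquad L_1u_n=-\sum_{j=2}^{n+1}L_ju_{n+1-j}\quad(1\le n<J),$$
with $u_0=1$ and $u_n=0$ on $\{g=0\}$. These are linear ordinary differential equations along the gradient lines of $g$, which cross $\Omega$ in bounded time. So $u_0$ is a fixed positive function and every $u_n$ is tame.

Let $0\le\chi\le1$ be a smooth cutoff supported in the interior of $\Omega$ and equal to $1$ on $\{-\omega\le g\le1+\omega\}$. Define
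$$p=q^{-1/2}\Big(1-\chi+\chi\sum_{n<J}\lambda^{-n}u_n\Big).$$
Then $c\le p\le C\epsilon^{-1/2}$, and $\sqrt\epsilon\,p$ is tame.

Suppose $-\omega<g(x)<1+\omega$. By construction, the terms through order $\lambda^{-J}$ in the expansion of $\mathcal M(\tilde fp)-\tilde f\mathcal Mp$ vanish at $x$. By Lemma A.1, the remainder is $O(\lambda^{-J-1}\epsilon^{-1/2}\ell^C)=O(\epsilon)$. Since $\mathcal Mp\ge c$ and $\tilde f=f+O(\epsilon)$,
$$\frac{\mathcal M(fp)(x)}{\mathcal Mp(x)}=f(x)+O(\epsilon).\tag{11}$$
At every other point, $f$ is constant on a ball of fixed radius. The error there is at most $C\epsilon^{-1/2}\delta^{-m}e^{-c\lambda}$, so (11) holds on all of $S^m$.

*Step 2: passing to examples.* Let $\mu$ be the probability measure proportional to $p$. Its density is at least $c\sqrt\epsilon$. The polynomials of degree at most $n$ form a space of dimension $O(n^m)$, and its reproducing kernel is bounded by that dimension. So every nonnegative polynomial $P$ in it satisfies
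$$\sup P\le Cn^m\int P\le Cn^m\epsilon^{-1/2}\int P\,d\mu.$$
Applying this to $P=v-\inf v$ shows that $\Gamma\le Cn^m\epsilon^{-1/2}$ in Kane's theorem. That theorem provides $N=O(n^{2m}\epsilon^{-1/2})$ keys whose average integrates these polynomials exactly against $\mu$. Give each key its correct label.

Take $n=C\sqrt{\lambda\ell}$, and apply Lemma A.2 to $f$ and to $1$ with $A$ large. Since $\int K(x,\cdot)\,d\mu\ge c\sqrt\epsilon\,\delta^m$, the head differs from the ratio in (11) by $O(\epsilon)$. Thus
$$\sup|h-f|=O(\epsilon),\qquad N=O(\epsilon^{-1/2-am}\ell^m).$$
As $a>0$ was arbitrary, the claim follows. ∎
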